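\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[toc,page]{appendix}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\ii}{\mathrm i}
\newcommand{\de}{d_{\mathrm{eff}}}
\newcommand{\bet}{\boldsymbol\eta}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{Step #1.}}

\title{A Square Root Law for the Price of Temporal Dependence\\ in Sparse Vector Autoregressions with Polynomial Tails.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
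Sample size conditions for sparse vector autoregressions (VAR) usually multiply the iid requirement $s\log p$ by a factor measuring temporal dependence. We study how much of this factor is needed. Consider $n$ observations from a stationary $p$-dimensional VAR(1) with at most $s$ non-zero coefficients per equation and $\beta$-mixing time at most $\tau$. The innovations are independent and symmetric, with smooth densities and variance at most one, so polynomial tails are allowed.

We show that $n\gtrsim s\log(np)+s\sqrt\tau$ observations suffice for a robust best subset estimator to reach any fixed accuracy, with no bound on the norm or the spectral density of the model. Conversely, for every such noise law, $40\le s,\tau\le n$ and $p\ge s\tau$, every estimator has worst case error at least of order $\sqrt{s/n}\exp(cs^2\tau/n^2)$, even if the noise law is known. When $n\gtrsim s\log(np)$, our upper bound has the same exponent up to a constant. The obstruction persists for transition matrices with entries in $[-1,1]$ and spectral radius zero. For these, when $s^7\le p\le s^8$ and $\log^3s\le\tau\le s^2/\log s$, the sample size needed to improve on the zero estimator by more than a constant factor is of exact order $s\sqrt{\tau/\log s}$.
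\end{abstract}

\section{Introduction}

Consider the stationary VAR model
\begin{equation}\label{var}
Z_t=B^\top Z_{t-1}+\eta_t\in\R^p,
\end{equation}
observed at times $0,\dots,n$. It consists of $p$ stochastic regressions $Z_{tj}=B_j^\top Z_{t-1}+\eta_{tj}$, and each column $B_j$ has at most $s$ non-zero entries. With iid Gaussian predictors, about $s\log p$ observations would be enough to estimate them. Here the predictors are dependent, and they inherit the tails of the noise.

Halder and Michailidis \cite{HM} analyze a weighted, penalized Huber estimator for this model under symmetric noise with polynomial tails. Apart from curvature constants, they require
\[
n\gtrsim\max\{1,\mathsf C_{MC}^2\}\,s\log p\qquad\text{or}\qquad n\gtrsim(\mathsf C_{\mathrm{Mix}}^2\,s\log p)^{3/2},
\]
according to whether dependence is measured by regeneration times or by geometric $\beta$-mixing. These conditions serve to verify a restricted eigenvalue (RE) condition. The factors $\mathsf C_{MC}$ and $\mathsf C_{\mathrm{Mix}}$, which they call the price of temporal dependence, come from concentration inequalities. Our question is how far this price can be lowered, by any analysis and any estimator.

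Other results for sparse VAR models contain similar factors, expressed through the spectral density \cite{BM} or through mixing coefficients \cite{WLT,WT}. The minimax lower bounds in \cite{WT} concern the effect of moments. Blocking arguments \cite{Yu} lead to a sample size at least linear in the mixing time $\tau$, even when $\tau$ is absent from the leading error term \cite{ZTPM}. For general Markov predictors, linear dependence cannot be avoided: a chain that moves once every $\tau$ steps supplies about $n/\tau$ distinct rows. See \cite{NWBJN} for related lower bounds.

A VAR, however, receives fresh noise at every step, and mixing can be bypassed. The cost is then a log-determinant \cite{LW,SMTJR}, which is not bounded in terms of $s$, $p$ and $\tau$ in those works. For general adapted predictors in two or more dimensions, non-trivial scale invariant bounds of this type do not exist \cite{CQRZ}. On the negative side, the exponential lower bounds of \cite{TP} use degenerate noise, and those of \cite{SMTJR} for isotropic noise are linear in the dimension. We are not aware of an earlier result that identifies the dependence of the sample size on the mixing time in \eqref{var}.

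Under the assumptions of Section \ref{sec:main}, the answer is governed by
\begin{equation}\label{chi}
\chi=\frac{s^2\tau}{n^2}.
\end{equation}
Our contributions are the following.
\begin{enumerate}
\item For $n\gtrsim s\log(np)$, the smallest $2s$-sparse eigenvalue of the sample Gram matrix is at least $ce^{-C\chi}$, and a robust best subset estimator has error at most $C(\sqrt{s\log(np)/n}+\sqrt\chi)e^{C\chi}$. Thus dependence adds at most a multiple of $s\sqrt\tau$ to the sample size needed for a fixed accuracy.
\item For $40\le s,\tau\le n$ and $p\ge s\tau$, we construct models in which this eigenvalue is at most $Ce^{-c\chi}$ and every estimator has worst case error at least $c\sqrt{s/n}\,e^{c\chi}$. The construction works for each admissible noise law, including standardized Student's $t$.
\item For $n\le s^2$ and $p\ge s^7$, we realize the construction with coefficients in $[-1,1]$. In the range of Proposition \ref{prop:threshold}, this locates the threshold for non-trivial estimation at $n\asymp s\sqrt{\tau/\log s}$.
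\end{enumerate}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_0$ for the number of non-zero entries and $\|\cdot\|_{\max}$ for the largest absolute entry. The spectral radius is $\rho(\cdot)$, the conjugate transpose of $v$ is $v^*$, and $\mathrm{TV}$ is total variation distance. Let $\F_t=\sigma(\eta_i:i\le t)$, and let $\mu$ be the uniform probability measure on frequencies $\omega$ modulo $2\pi$. Spectral densities are taken with respect to $\mu$. Positive constants $c,C$ depend only on the parameter $\kappa$ of Definition \ref{def:noise} and can vary between occurrences. Throughout, $p\ge2$ and $1\le s\le p$.

\section{Preliminaries.}

\subsection{The Noise.}

\begin{definition}\label{def:noise}
A density $f$ on $\R$ is \emph{$\kappa$-regular} if it is positive and symmetric, has variance at most one, and
\[
\int\frac{f(x-u)^2}{f(x)}\,dx\le e^{\kappa u^2}\qquad\text{for }|u|\le1.
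\]
\end{definition}

The standard Gaussian density is $1$-regular. If $\log f$ is $a$-Lipschitz, the integral is at most $1+(e^{a|u|}-1)^2$, so one may take $\kappa=a^2e^{2a}$. This covers standardized Student's $t$ with any number of degrees of freedom above two.

\subsection{Temporal Dependence.}

The mixing coefficient $\beta(l)$ is the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge l}$ and the product of their laws. For an integer $\tau\ge1$, we say that the \emph{mixing time is at most $\tau$} if $\beta(\tau)\le1/2$.

The requirement $\beta(l)\le2\exp(-\beta_{mix}l^{\gamma_1})$ of \cite{HM} implies this with $\tau=\lceil(\log4/\beta_{mix})^{1/\gamma_1}\rceil$. Our lower bounds use matrices with $B^\tau=0$. These have $\rho(B)=0$ and $\beta(\tau)=0$.

\subsection{The Loss Function and the Estimator.}

We use the bounded Welsch loss $\ell(x)=1-e^{-x^2/8}$. Put $n_0=\lfloor n/2\rfloor$ and $\I=\{n_0+1,\dots,n\}$. Let $\hat B_j$ minimize
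\begin{equation}\label{est}
\sum_{t\in\I}\ell(Z_{tj}-b^\top Z_{t-1})\quad\text{subject to}\quad\|b\|_0\le s,\quad\max_{1\le t\le n}|Z_{tj}-b^\top Z_{t-1}|\le np.
\end{equation}
For $n\ge s$ the feasible set is almost surely compact. If it is empty, set $\hat B_j=0$. The estimator does not use $\tau$, $\kappa$ or the noise densities. It searches over supports, and we make no claim of computational efficiency.

\section{Why Does a Square Root Appear?}

This section is heuristic. For a unit vector $\Delta$, the series $\Delta^\top Z_t$ has one-step prediction variance bounded below. One might expect this to imply the RE condition with no price for dependence.

By Szeg\H o's formula, however, prediction variance controls only the average of the logarithm of the spectral density. The density can be as small as $\epsilon^2$ outside a frequency band of width $\delta$, provided it is large enough inside. With a filter of length $\tau$, one can reach $\epsilon=\exp(-c\tau\delta^2)$.

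On a window of length $n$, signals in this band lie close to a space of dimension about $n\delta$. Hence $s$ independent series of this kind are nearly collinear when $\delta$ is a small multiple of $s/n$. This gives $\epsilon=\exp(-c\chi)$, which is small when $n\ll s\sqrt\tau$. The upper bound shows that no VAR with the same mixing time does substantially worse.

\section{The Main Results.}\label{sec:main}

We impose three assumptions on \eqref{var}.
\begin{enumerate}
\item\label{a1} \textbf{Stationarity and sparsity.} We have $\rho(B)<1$, the process is the stationary solution, and $\max_j\|B_j\|_0\le s$.
\item\label{a2} \textbf{Noise.} The variables $\eta_{tj}$ are independent, and $\eta_{tj}$ has a $\kappa$-regular density $f_j$.
\item\label{a3} \textbf{Mixing.} We have $\beta(\tau)\le1/2$.
\end{enumerate}
The sparse eigenvalue of the sample Gram matrix is
\[
\alpha_n=\min\Bigl\{\frac1n\sum_{t=0}^{n-1}(\Delta^\top Z_t)^2:\ \|\Delta\|=1,\ \|\Delta\|_0\le2s\Bigr\}.
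\]

\begin{proposition}[Upper bound]\label{prop:upper}
Suppose that Assumptions \ref{a1}--\ref{a3} hold and $n\ge Cs\log(np)$. With probability at least $1-7/(np)$,
\[
\alpha_n\ge ce^{-C\chi}\qquad\text{and}\qquad
\max_j\|\hat B_j-B_j\|\le C\Bigl(\sqrt{\frac{s\log(np)}n}+\frac{s\sqrt\tau}n\Bigr)e^{C\chi}.
\]
\end{proposition}

For the lower bounds, fix any $\kappa$-regular density $f$ and give it to all the innovations. An estimator $\tilde B$ is any function of $Z_0,\dots,Z_n$, and it may depend on $f$, $s$ and $\tau$. Let $\mathcal B$ be the set of $p\times p$ matrices with $s$-sparse columns and $B^\tau=0$. Put $\chi_0=s^2\min\{\tau,n\}/n^2$, which equals $\chi$ when $\tau\le n$.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $40\le s\le n$ and $\tau\ge40$.

\textup{(a)} Suppose $p\ge s\tau$. Some $B\in\mathcal B$ satisfies $\Pp_B(\alpha_n\le Ce^{-c\chi_0})\ge9/10$. For every estimator $\tilde B$, some $B\in\mathcal B$ satisfies
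\[
\Pp_B\Bigl(\|\tilde B_1-B_1\|\ge c\sqrt{s/n}\;e^{c\chi_0}\Bigr)\ge\frac13.
\]

\textup{(b)} Suppose $n\le s^2$ and $p\ge s^7$. For every estimator $\tilde B$, some $B\in\mathcal B$ with $\|B\|_{\max}\le1$ satisfies
\[
\Pp_B\Bigl(\|\tilde B_1-B_1\|\ge c\min\bigl\{\sqrt s,\ \sqrt{s/n}\;e^{c\chi_0}\bigr\}\Bigr)\ge\frac13.
\]
\end{proposition}

When $\|B\|_{\max}\le1$, the zero estimator has error at most $\sqrt s$. The two propositions determine, up to constants, when one can do essentially better.

\begin{proposition}[Threshold for bounded coefficients]\label{prop:threshold}
Let $s\ge C$, $s^7\le p\le s^8$ and $\log^3s\le\tau\le s^2/\log s$. Put $n_*=s\sqrt{\tau/\log s}$.

\textup{(a)} If $n\ge Cn_*$ and Assumptions \ref{a1}--\ref{a3} hold, then $\max_j\|\hat B_j-B_j\|\le s^{1/4}$ with probability at least $1-7/(np)$.

\textup{(b)} If $n\le cn_*$, then for every estimator some $B\in\mathcal B$ with $\|B\|_{\max}\le1$ satisfies $\Pp_B(\|\tilde B_1-B_1\|\ge c\sqrt s)\ge1/3$.
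\end{proposition}

\begin{remark}
Suppose $\tau\le n$ and that Propositions \ref{prop:upper} and \ref{prop:lower}(a) both apply. Then the worst case sparse eigenvalue lies between $ce^{-C\chi}$ and $Ce^{-c\chi}$. It stays bounded away from zero if and only if $n\gtrsim s\sqrt\tau$. This is a property of the sample: in the examples, the population covariance of $Z_t$ is at least $\mathrm{Var}(\eta_{11})I$.
\end{remark}

\begin{remark}
Let $\tau\ge40$, $40\le s\le n$, $\tau\log\tau\le s^2$ and $p\ge s\tau$. If $n\le cs\sqrt{\tau/\log\tau}$, then $\chi_0$ is a large multiple of $\log\tau$, while $\sqrt{s/n}\ge\tau^{-1/4}$. Proposition \ref{prop:lower}(a) then gives an error of at least $c\sqrt\tau$. So, in this range, the term $s\sqrt\tau$ in the sample size for fixed accuracy can be improved by at most a factor of order $\sqrt{\log\tau}$.
\end{remark}

\section{Examples.}\label{sec:ex}

We now build the blocks used in Proposition \ref{prop:lower}. Fix an integer $D\ge2$ and $0<\delta\le1$, and put $\gamma=\cos(\delta/2)$. With $T_D$ the Chebyshev polynomial, define
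\[
h(z)=2\gamma^Dz^{D/2}\,T_D\Bigl(\frac{z^{1/2}+z^{-1/2}}{2\gamma}\Bigr)=\sum_{j=0}^Dh_jz^j.
\]
This is Dolph's filter \cite{Dolph}. Polynomials that are exponentially small on an arc also underlie Rosenblatt's theorem on predicting a process with a spectral gap \cite{Ros}.

Since $T_D$ has the parity of $D$ and leading coefficient $2^{D-1}$, $h$ is a real polynomial with $h_0=1$. Its $D$ zeros lie on the unit circle, so $|h_j|\le\binom Dj\le D^j$. We have $|T_D|\le1$ on $[-1,1]$ and $T_D(x)\le(x+\sqrt{x^2-1})^D$ for $x\ge1$. Therefore
\begin{equation}\label{cheb}
|h(e^{\ii\omega})|\le2e^{-D\delta^2/8}\quad(\delta\le|\omega|\le\pi),\qquad
|h(e^{\ii\omega})|\le2e^{D\delta/2}\quad(\text{all }\omega).
\end{equation}

Each example is a VAR in which every coordinate has its own innovation with density $f$. For a given $0<\epsilon\le1$, it has two coordinates $w_t,u_t$ and a number $L\ge1$ such that $x_t=w_t+u_t/L$ has spectral density
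\begin{equation}\label{spec}
g(\omega)\le C\bigl(|h(e^{\ii K\omega})|^2+\epsilon^2\bigr),
\end{equation}
with $K=1$ or $K=10$. The coordinate $w_t$ always equals its own innovation. The \emph{graph} of a VAR has an edge from $i$ to $j$ when $B_{ij}\ne0$.

\begin{example}[Unrestricted coefficients]\label{ex:a}
Put $L=\sqrt D/\epsilon$ and $v^{(D+1)}\equiv0$. With innovations $\xi^{(j)}_t$, let
\[
v^{(j)}_t=v^{(j+1)}_{t-1}+Lh_jw_{t-1}+\xi^{(j)}_t\quad(1\le j\le D),\qquad u_t=v^{(1)}_t.
\]
Then $x_t=\sum_{j=0}^Dh_jw_{t-j}+L^{-1}\sum_{j=1}^D\xi^{(j)}_{t-j+1}$, so \eqref{spec} holds with $K=1$. There are $D+1$ coordinates and at most two coefficients per equation. The graph is acyclic, and its paths have at most $D$ edges.
\end{example}

\begin{example}[Coefficients bounded by one]\label{ex:b}
Put $L=s^4$, and suppose that $2D\le L$ and $D/L\le\epsilon^2$. We replace large coefficients by trees.

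Take a complete $s$-ary tree of new coordinates with five levels. It has $L$ leaves and at most $2L$ nodes. Each leaf regresses on one existing coordinate, with a coefficient in $[-1,1]$. Each other node regresses on its children, with coefficients one. Given existing coordinates $v^{(i)}$ and numbers $a_i$ with $\sum_i\lceil|a_i|\rceil\le L$, we can thus make the root equal to
\[
\sum_ia_iv^{(i)}_{t-5}+\zeta_t.
\]
Here $\zeta_t$ is white noise of variance at most $2L$, formed from the innovations of the tree.

Put $v^{(0)}=w$ and use $2D$ separate trees to form
\[
v^{(i)}_t=Lv^{(i-1)}_{t-5}+\zeta^{(i)}_t\quad(1\le i<2D),\qquad
u_t=\sum_{j=1}^Dh_jL^{2-2j}v^{(2j-1)}_{t-5}+\zeta'_t.
\]
The last tree exists because $|h_1|\le D$ and $|h_j|L^{2-2j}\le1$ for $j\ge2$. Substitution gives
\[
x_t=\sum_{j=0}^Dh_jw_{t-10j}+\sum_{i=1}^{2D-1}L^{-i}\sum_{j>i/2}h_j\zeta^{(i)}_{t-10j+5i}+\frac{\zeta'_t}L.
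\]
On the unit circle, $|\sum_{j>i/2}h_jz^{j}|\le|h(z)|+2D^{i/2}$. Writing $|h|$ for $|h(e^{10\ii\omega})|$, we get
\[
g(\omega)\le|h|^2+\sum_{i\ge1}2L^{1-2i}\bigl(2|h|^2+8D^i\bigr)+\frac2L\le C\Bigl(|h|^2+\frac DL\Bigr).
\]
So \eqref{spec} holds with $K=10$. There are at most $1+4DL$ coordinates and at most $s$ coefficients per equation. The graph is acyclic, and its paths have at most $10D$ edges.
\end{example}

\section{Discussion}

For homoskedastic VAR models with regular noise, the product of a dependence factor and $s\log p$ can be replaced by the sum $s\sqrt\tau+s\log(np)$, if the goal is a fixed accuracy. The exponent $1/2$ cannot be lowered. The lower bounds also apply to any class of heteroskedastic models that contains our examples.

Several questions remain open here. We have not shown that the term $s\sqrt\tau/n$ in Proposition \ref{prop:upper} is necessary; it is dominated by the iid rate once $n\gtrsim s\tau/\log(np)$. The exponents $\chi$ and $\chi_0$ agree only for $\tau\le n$. Our examples have large spectral norm, so they say nothing about classes in which that norm is bounded by a constant. Finally, the upper bound covers neither conditional heteroskedasticity nor convex estimators such as the one in \cite{HM}.

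\begin{appendices}

\section{Auxiliary Lemmas.}

Assumptions \ref{a1}--\ref{a3} are in force, and $n\ge Cs$. Write $A=B^\top$, $N=np$, $m=\min\{2s,p\}$ and
\[
\de=s\log N+\frac{s^2\tau}n,\qquad\Gamma_l=\sum_{i=0}^{l-1}A^i(A^i)^\top,\qquad\Gamma=\Gamma_\infty.
\]
Then $\mathrm{Cov}(Z_t)\preceq\Gamma$. For $S\subseteq\{1,\dots,p\}$, let $V_l(S)=\sum_{t=0}^{l-1}Z_{t,S}Z_{t,S}^\top$, and let $\Gamma_S$ be the principal submatrix of $\Gamma$.

\subsection{Consequences of Smoothness and Mixing.}

\begin{lemma}\label{lem:shift}
Let $\bet$ be a finite or countable array of distinct innovations, and let $d$ be a fixed array with $\|d\|\le1$. For every measurable set $E$,
\[
\Pp(\bet\in E)^2\le e^\kappa\,\Pp(\bet+d\in E),\qquad
\mathrm{TV}(\bet,\bet-d)\le\tfrac12\bigl(e^{\kappa\|d\|^2}-1\bigr)^{1/2}.
\]
The first bound also holds for random $d$ independent of $\bet$. For every non-zero $a\in\ell_2$, $x\in\R$ and $r>0$,
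\begin{equation}\label{small}
\Pp\bigl(|\langle a,\bet\rangle-x|\le r\bigr)\le\bigl(e^\kappa r/\|a\|\bigr)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The finite dimensional likelihood ratios of $\bet-d$ with respect to $\bet$ form a martingale with second moments at most $e^{\kappa\|d\|^2}$. Its limit $\Lambda$ is the full likelihood ratio and obeys the same bound. Apply the Cauchy--Schwarz inequality to $\Pp(\bet\in E)=\E[\Lambda1\{\bet+d\in E\}]$ and to $\frac12\E|\Lambda-1|$. For random $d$, average the first bound. For \eqref{small}, take $d=Ua/\|a\|$ with $U$ uniform on $[-1,1]$.
\end{proof}

\begin{lemma}\label{lem:gram}
We have $\Gamma_\tau\succeq c_0\Gamma$ with $c_0=e^{-2\kappa}/1024$.
\end{lemma}

\begin{proof}
Let $v^\top\Gamma v=1$ and $\sigma^2=v^\top\Gamma_\tau v$. By Chebyshev's inequality, the event $|v^\top Z_\tau-v^\top A^\tau Z_0|\le2\sigma$ has probability at least $3/4$. The coefficients of $v^\top Z_\tau$ in the innovations have norm one. So, by \eqref{small}, the same event has probability at most $(2e^\kappa\sigma)^{1/2}$ under the product of the laws of $Z_0$ and $Z_\tau$. Since $\beta(\tau)\le1/2$, we obtain $(2e^\kappa\sigma)^{1/2}\ge1/4$.
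\end{proof}

The next lemma limits how much variance can concentrate on a small set of frequencies. It follows the harmonic measure proof of the Logvinenko--Sereda theorem; see \cite{HJ}.

\begin{lemma}\label{lem:band}
Let $v\in\mathbb C^p$ and $H(z)=v^*(I-Az)^{-1}$. If $\mu(E)\le\delta\le1/4$, then
\[
\int_{E^c}\|H(e^{-\ii\omega})\|^2\,d\mu\ge e^{-C(1+\tau\delta)}\,v^*\Gamma v.
\]
\end{lemma}

\begin{proof}
Normalize so that $\int\|H\|^2d\mu=v^*\Gamma v=1$. Put $r=1-1/(2\tau)$ and $\delta'=\max\{\delta,1/(4\tau)\}$. For $|\omega|\le2\pi\delta'$, the Poisson kernel satisfies
\[
P_r(\omega)\ge\frac{1-r}{(1-r)^2+\omega^2}\ge\frac1{88\,\tau\delta'^2}.
\]
Every arc of measure $2\delta'$ meets $E^c$ in measure at least $\delta'$. Hence $P_r*1_{E^c}\ge\nu:=1/(88\tau\delta')$ everywhere.

Let $W=1$ on $E$ and $W=\Theta:=(8/c_0)^{1/\nu}$ on $E^c$. The function $\log\|H\|^2$ is subharmonic near the closed unit disc. With Jensen's inequality this gives
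\[
\Theta^\nu\|H(re^{-\ii\omega})\|^2\le\exp\bigl\{P_r*\log(W\|H\|^2)(\omega)\bigr\}\le P_r*(W\|H\|^2)(\omega).
\]
Integrate over $\omega$. Since $r^{2\tau}\ge1/4$, Parseval's identity and Lemma \ref{lem:gram} bound the left side below by $\Theta^\nu c_0/4=2$. The right side is at most $1+\Theta\int_{E^c}\|H\|^2d\mu$. So the last integral is at least $1/\Theta\ge e^{-C(1+\tau\delta)}$.
\end{proof}

\subsection{Growth of Gram Determinants.}

The following lemma takes the place of a concentration inequality.

\begin{lemma}\label{lem:det}
There is an event $\mathcal G$ of probability at least $1-2/N$ on which, for every $S$ of size $m$,
\[
0<\det V_n(S)\le e^{C\de}\det V_{n_0}(S).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1.} Bound the determinant from above. We have $\E\sum_{t=0}^{n-1}Z_t^\top\Gamma^{-1}Z_t\le N$. So with probability at least $1-1/N$, $\sum_{t=0}^{n-1}Z_tZ_t^\top\preceq N^2\Gamma$. On this event $\det V_n(S)\le N^{2m}\det\Gamma_S$ for all $S$.

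\step2 Describe the available shifts. Fix $S$, and define $M$ by $Mz=\Gamma_S^{-1/2}z_S$, so that $M\Gamma M^\top=I_m$. Put $Y=[MZ_0,\dots,MZ_{n_0-1}]$. Then $\det V_{n_0}(S)=\det\Gamma_S\cdot\det YY^\top$.

The moving average representation gives $Y=\mathcal A\bet$ for a bounded linear map $\mathcal A:\ell_2\to\R^{m\times n_0}$. This map is onto, because $MZ_t$ is $M\eta_t$ plus earlier terms and $M$ has rank $m$. Identify matrices with vectors, and put $T=\mathcal A\mathcal A^*$ and $|R|_T^2=R^*T^{-1}R$. Every real $R$ equals $\mathcal Ad$ with $d=\mathcal A^*T^{-1}R$ and $\|d\|=|R|_T$. For complex $R$ we have $|\mathrm{Re}\,R|_T\le|R|_T$.

Let $e(\omega)=(e^{\ii\omega t})_{0\le t<n_0}$. Let $a_j(\omega)$ be column $j$ of $M(I-Ae^{-\ii\omega})^{-1}$, and put $R_{j,\omega}=a_j(\omega)e(\omega)^\top$. Expanding the resolvent shows that $T=\sum_j\int R_{j,\omega}R_{j,\omega}^*\,d\mu$, with $R_{j,\omega}$ read as a vector. Hence
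\begin{equation}\label{trace}
\sum_j\int|R_{j,\omega}|_T^2\,d\mu=mn_0\le N.
\end{equation}

\step3 Select $m$ sinusoids. We choose deterministic matrices $R_k=b_ke(\omega_k)^\top$, $1\le k\le m$, one at a time. At stage $k$, take a unit vector $u\in\mathbb C^m$ orthogonal to $b_1,\dots,b_{k-1}$. Let $P$ be the orthogonal projection onto the span of $e(\omega_1),\dots,e(\omega_{k-1})$, and put $E=\{\omega:\|Pe(\omega)\|^2>n_0/2\}$. Since $\int\|Pe(\omega)\|^2d\mu=\mathrm{tr}P\le m$, we have $\mu(E)\le2m/n_0\le1/4$.

Lemma \ref{lem:band} with $v=M^\top u$ gives
\[
\sum_j\int_{E^c}|u^*a_j(\omega)|^2\,d\mu\ge\epsilon_0:=e^{-C(1+\tau s/n)}.
\]
Comparing with \eqref{trace}, we find $j$ and $\omega_k\notin E$ with $|u^*a_j(\omega_k)|^2\ge(\epsilon_0/N)|R_{j,\omega_k}|_T^2>0$. Set $b_k=a_j(\omega_k)/|R_{j,\omega_k}|_T$, so that $|R_k|_T=1$.

By construction $|\det[b_1,\dots,b_m]|^2\ge(\epsilon_0/N)^m$, and the vectors $e(\omega_k)$ have Gram determinant at least $(n_0/2)^m$. By the Cauchy--Binet formula, some set of $m$ times has $|\det[e^{\ii\omega_kt}]_{k,t}|^2\ge2^{-m}$. Let $F(\cdot)$ be the minor of an $m\times n_0$ matrix at these times. For complex $z_1,\dots,z_m$,
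\[
F\Bigl(\sum_kz_kR_k\Bigr)=a\prod_kz_k,\qquad\text{where}\quad|a|^2\ge\bigl(\epsilon_0/(2N)\bigr)^m.
\]

\step4 Show that this minor is rarely small. For fixed $Y$, consider
\[
Q(z)=\Bigl(\prod_kz_k\Bigr)F\Bigl(Y+\frac1{2m}\sum_k(z_kR_k+z_k^{-1}\overline{R_k})\Bigr).
\]
A determinant is affine along each rank one direction. So $Q$ is a polynomial of degree at most two in each $z_k$. Its coefficient of $\prod_kz_k^2$ is $a'=(2m)^{-m}a$, whatever the value of $Y$.

Let the $z_k$ be uniform on the unit circle, independent of each other and of $\bet$. Put $C_0=\sup_{\alpha\in\mathbb C}\E|z_1-\alpha|^{-1/2}<\infty$. Write $Q=Q'\cdot(z_m-\alpha)(z_m-\alpha')$, where $Q'$ is the coefficient of $z_m^2$ and is almost surely non-zero. By Cauchy--Schwarz, $\E_{z_m}|Q|^{-1/4}\le C_0|Q'|^{-1/4}$. Iterating gives $\E_z|Q|^{-1/4}\le C_0^m|a'|^{-1/4}$, and hence $\Pp_z(|Q|\le r|a'|)\le C_0^mr^{1/4}$ for $r>0$.

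The shift of $Y$ in the definition of $Q$ is $m^{-1}\mathrm{Re}\sum_kz_kR_k$. It has $|\cdot|_T$-norm at most one, so it equals $\mathcal Ad$ with $\|d\|\le1$. Lemma \ref{lem:shift} now yields
\[
\Pp\bigl(|F(Y)|\le r|a'|\bigr)\le\bigl(e^\kappa C_0^mr^{1/4}\bigr)^{1/2}.
\]
Choose $r=N^{-Cs}$ so that this is at most $p^{-m}N^{-1}$. Off this event, $\det YY^\top\ge F(Y)^2\ge e^{-C\de}$. A union bound over $S$, together with Step 1, completes the proof.
\end{proof}

\subsection{A Uniform Bound.}

The last lemma is a form of the method of mixtures for self-normalized processes; see \cite{APS}. The mixing distribution is built from the first half of the sample. Call $\Delta\in\R^p$ \emph{admissible} if $\|\Delta\|_0\le m$ and $\max_{0\le t<n}|\Delta^\top Z_t|\le2N$.

\begin{lemma}\label{lem:unif}
Fix $R\ge0$ and $\lambda>0$. Let $\Phi(\Delta)=\sum_{t\in\I}\phi_t(\Delta^\top Z_{t-1})$, where the $\phi_t$ are random $\lambda$-Lipschitz functions. Suppose that $\E[e^{\Phi(\Delta)}\mid\F_{n_0-1}]\le1$ for each fixed $\Delta$ with $\|\Delta\|\ge R$. Then on $\mathcal G$, outside an event of probability at most $1/(pN)$,
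\[
\Phi(\Delta)\le C_1\de+\lambda\qquad\text{for all admissible $\Delta$ with }\|\Delta\|\ge R.
\]
The constant $C_1$ depends only on $\kappa$.
\end{lemma}

\begin{proof}
For $|S|=m$, let $\pi_S$ be uniform on the ellipsoid $\{\Delta\in\R^S:\Delta^\top V_{n_0}(S)\Delta\le9nN^2\}$. The matrix $V_{n_0}(S)$ is almost surely invertible and is $\F_{n_0-1}$-measurable. Thus $M_S=\int e^\Phi1\{\|\Delta\|\ge R\}\,d\pi_S$ has mean at most one. Outside an event of probability at most $1/(pN)$, we have $M_S\le p^{m+1}N$ for all $S$.

Let $\Delta$ be admissible and supported in $S$, with $\|\Delta\|\ge R$. Consider the half ellipsoid
\[
\{\Delta+v:\ v\in\R^S,\ v^\top V_n(S)v\le1/n,\ v^\top\Delta\ge0\}.
\]
It lies in the support of $\pi_S$, and its points have norm at least $R$. On it, $\Phi\ge\Phi(\Delta)-\lambda$ by Cauchy--Schwarz. Its $\pi_S$-measure is
\[
\tfrac12(3nN)^{-m}\bigl(\det V_{n_0}(S)/\det V_n(S)\bigr)^{1/2},
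\]
which is at least $e^{-C\de}$ on $\mathcal G$. Hence $e^{\Phi(\Delta)-\lambda-C\de}\le p^{m+1}N$.
\end{proof}

\section{Proofs of Propositions.}

\subsection{Proof of Proposition \ref{prop:upper}.}

Write $u_t=\Delta^\top Z_{t-1}$ and $n_1=|\I|\ge n/2$. Since $u_t-\Delta^\top\eta_{t-1}$ is $\F_{t-2}$-measurable, \eqref{small} gives a conditional small ball bound of the kind used in \cite{SMTJR}:
\begin{equation}\label{csmall}
\Pp(|u_t|\le r\mid\F_{t-2})\le(e^\kappa r/\|\Delta\|)^{1/2}.
\end{equation}
By the sample size condition, $\de/n\le1+\chi$ and $n_1\ge8$. We work on $\mathcal G$ and count exceptional events at the end.

\step1 Verify the RE condition. Let $\varphi:\R\to[0,1]$ be $1$-Lipschitz, equal to one on $[-8,8]$ and zero outside $[-9,9]$. Put
\[
\lambda=9+16C_1\de/n,\qquad R_1=9e^{\kappa+2\lambda}\le Ce^{C\chi}.
\]
For $\|\Delta\|\ge R_1$, \eqref{csmall} gives $\E[e^{\lambda\varphi(u_t)}\mid\F_{t-2}]\le2$. So Lemma \ref{lem:unif} applies with $\phi_t=\lambda\varphi-1$. If $|u_t|\le8$ for at least $n_1/4$ indices in $\I$, then
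\[
\Phi(\Delta)-\lambda\ge\lambda n_1/8-n_1>C_1\de.
\]
We conclude that
\begin{equation}\label{re}
\Delta\text{ admissible and }\#\{t\in\I:|u_t|\le8\}\ge n_1/4\quad\Longrightarrow\quad\|\Delta\|<R_1.
\end{equation}
Every $m$-sparse $\Delta$ with $\sum_{t=1}^nu_t^2\le n$ satisfies the left side. Hence $\alpha_n\ge R_1^{-2}\ge ce^{-C\chi}$.

\step2 Obtain a first error bound. By Chebyshev's inequality, $|\eta_{tj}|\le N$ for all $j$ and $1\le t\le n$ with probability at least $1-1/N$. Then each $B_j$ is feasible in \eqref{est}. So $\Delta=\hat B_j-B_j$ is admissible and satisfies the basic inequality
\begin{equation}\label{basic}
\sum_{t\in\I}\ell(\eta_{tj}-u_t)\le\sum_{t\in\I}\ell(\eta_{tj}).
\end{equation}
We have $\E\ell(\eta_{tj})\le1/8$. By Hoeffding's inequality, the right side is at most $n_1/4$ for all $j$, except with probability $pe^{-n_1/32}\le1/N$.

Since $\ell(4)>5/6$, each of $|\eta_{tj}-u_t|$ and $|\eta_{tj}|$ exceeds $4$ at no more than $3n_1/10$ indices. Thus \eqref{re} gives $\|\hat B_j-B_j\|\le Ce^{C\chi}$.

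\step3 Bound the prediction error. Put $G_t(u)=\ell(\eta_{tj}-u)-\ell(\eta_{tj})$. With $\xi\sim\mathcal N(0,1/4)$ we have $\ell(x)=\E(1-\cos\xi x)$. The characteristic function of $\eta_{tj}$ is real and at least $1-\xi^2/2$. Writing $y=u^2/8$ and using $ye^{-y}\le1-e^{-y}$, we find
\[
\E G_t(u)\ge\E\bigl[(1-\xi^2/2)(1-\cos\xi u)\bigr]=\tfrac78\ell(u)-\tfrac14ye^{-y}\ge\tfrac58\ell(u).
\]
Also $G_t(u)^2\le\min\{1,u^2/8\}\le2\ell(u)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then gives $\E e^{-G_t(u)/8}\le e^{-3\ell(u)/64}$.

Since $u_t$ is $\F_{t-1}$-measurable, Lemma \ref{lem:unif} applies for each $j$, with $R=0$, Lipschitz constant one, and $\phi_t=3\ell/64-G_t/8$. Combined with \eqref{basic}, it shows that $\Delta=\hat B_j-B_j$ satisfies
\begin{equation}\label{pred}
\sum_{t\in\I}\ell(u_t)\le C\de.
\end{equation}

\step4 Pass to the estimation error. Fix $0<R\le1$. For fixed $\Delta$ with $\|\Delta\|\ge R$, \eqref{csmall} with $r=e^{-\kappa}R/4$ gives $\E[\ell(u_t)\mid\F_{t-2}]\ge2c_1R^2$, where $c_1>0$ depends only on $\kappa$. As $e^{-x}\le1-x/2$ on $[0,1]$, Lemma \ref{lem:unif} applies with $\phi_t=c_1R^2-\ell$. By \eqref{pred}, $\|\hat B_j-B_j\|\ge R$ would force $c_1n_1R^2\le C\de$.

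Put $R_2=C_2\sqrt{\de/n}$, with $C_2$ large enough that $R=R_2$ violates this inequality. If $R_2\le1$, we obtain $\max_j\|\hat B_j-B_j\|\le R_2$. If $R_2>1$, Step 2 gives the bound $CR_2e^{C\chi}$. Both imply the claim, since $\de/n=s\log N/n+\chi$.

The complement of $\mathcal G$ has probability at most $2/N$. Steps 1--4 add at most $1/N$, $2/N$, $1/N$ and $1/N$.\qed

\subsection{Proof of Proposition \ref{prop:lower}.}

\step1 Assemble the model. Put
\[
k=\lfloor s/2\rfloor,\qquad q=\lfloor s/40\rfloor,\qquad\delta=\frac q{e^2n},\qquad D=\Bigl\lfloor\frac{\min\{\tau,n\}-2}{10}\Bigr\rfloor.
\]
Then $q\ge s/80$ and $D\ge\min\{\tau,n\}/20\ge2$, so $D\delta^2/8\ge c\chi_0$.

For (a), use Example \ref{ex:a} with $\epsilon=e^{-D\delta^2/8}$. For (b), use Example \ref{ex:b} with $\epsilon=\max\{e^{-D\delta^2/8},n^{-1/2}\}$. Its conditions hold because $D\le n/10$ and $n\le s^2$. In both cases put $b=1/(\epsilon\sqrt n)$. In case (b), $b\le1$.

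Take $k$ independent copies of the example, and collect their series $w_t+u_t/L$ in a vector $\mathbf x_t\in\R^k$. Let the first coordinate of the VAR be a new coordinate
\[
y_t=\theta^\top\mathbf x_{t-1}+\eta_{t1},\qquad\theta\in[-b,b]^k.
\]
No equation uses $y$ as a predictor. This takes at most $s\tau$ coordinates in (a) and at most $s^7$ in (b). Let the remaining coordinates be pure noise.

The column $B_1$ has at most $2k\le s$ non-zero entries and contains $\theta$ as a subvector. The graph is acyclic, and its paths have at most $10D+1<\tau$ edges. Hence $B\in\mathcal B$. In case (b), $\|B\|_{\max}\le1$.

\step2 Approximate the design by a low rank matrix. Let $X$ be the $(n+1)\times k$ matrix with rows $\mathbf x_{-1}^\top,\dots,\mathbf x_{n-1}^\top$. Let $\mathcal T\subseteq\R^{n+1}$ consist of the sequences that are polynomials of degree less than $q$ on each residue class modulo $K$. Then $\dim\mathcal T\le Kq\le k/2$. Let $\Pi$ be the orthogonal projection onto $\mathcal T^\perp$, and put $e(\omega)=(e^{\ii\omega t})_{0\le t\le n}$.

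Suppose that $K\omega$ is within $\delta$ of $2\pi\mathbb Z$. Taylor's theorem on each residue class approximates the entries of $e(\omega)$ to within $(n\delta)^q/q!\le e^{-q}$. Since $D\delta\le q/e^2$, \eqref{cheb} and \eqref{spec} give
\[
g(\omega)\|\Pi e(\omega)\|^2\le Cn\bigl(e^{D\delta}+\epsilon^2\bigr)e^{-2q}\le Cn\epsilon^2.
\]
For all other $\omega$ we have $g(\omega)\le C\epsilon^2$, and the same final bound holds. Therefore
\[
\E\|\Pi X\|_F^2=k\int g(\omega)\|\Pi e(\omega)\|^2\,d\mu\le Ckn\epsilon^2.
\]
By Markov's inequality, $\|\Pi X\|_F^2\le Ckn\epsilon^2$ on an event $\mathcal H$ of probability at least $9/10$.

The kernel of $(I-\Pi)X$ has dimension at least $k/2$. For an orthonormal basis $(v_i)$ of this kernel, $\sum_i\|Xv_i\|^2\le\|\Pi X\|_F^2$. So on $\mathcal H$ there are at least $k/4$ orthonormal vectors, depending only on $X$, with
\begin{equation}\label{flat}
\|Xv_i\|\le C\epsilon\sqrt n=C/b.
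\end{equation}
Each $v_i^\top\mathbf x_t$ equals $\Delta^\top Z_t$ for an $s$-sparse $\Delta$ with $\|\Delta\|\ge1$. Hence $\alpha_n\le C\epsilon^2$ on $\mathcal H$, which is the first claim of (a).

\step3 Bound the Bayes error in one direction. Draw the entries of $\theta$ independently from the density $b^{-1}\cos^2(\pi x/(2b))$ on $[-b,b]$, which has Fisher information $\pi^2/b^2$. By Cauchy--Schwarz, the derivative of the joint density in any unit direction $v$ has $L^1$ norm at most $\pi/b$. Thus $\mathrm{TV}(\theta,\theta+rv)\le\pi r/(2b)$.

Condition on the entire paths of all coordinates other than $y$, and suppose that $\mathcal H$ holds. These paths are independent of $\theta$ and of the innovations of $y$. The remaining data are $\mathbf y=(y_0,\dots,y_n)^\top=X\theta+\bet$. For $v$ as in \eqref{flat},
\[
(\theta+rv,\ \mathbf y)=\bigl(\theta+rv,\ X(\theta+rv)+\bet-rXv\bigr).
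\]
Take $r=c_2b$ with $c_2$ small. Then $r\|Xv\|\le1$, and Lemma \ref{lem:shift} shows that this pair and $(\theta,\mathbf y)$ are at total variation distance at most
\[
\frac{\pi r}{2b}+\frac12\bigl(e^{\kappa r^2\|Xv\|^2}-1\bigr)^{1/2}\le\frac1{10}.
\]

Let $\tilde\theta$ be the subvector of $\tilde B_1$ that estimates $\theta$. The events $|v^\top(\tilde\theta-\theta)|<r/2$ and $|v^\top(\tilde\theta-\theta-rv)|<r/2$ are disjoint, and their probabilities differ by at most $1/10$. So $|v^\top(\tilde\theta-\theta)|\ge r/2$ with conditional probability at least $9/20$.

\step4 Sum over directions. The fraction of the vectors in \eqref{flat} with error at least $r/2$ has conditional mean at least $9/20$. It is therefore at least $1/10$ with conditional probability at least $7/18$. Hence, with probability at least $\frac9{10}\cdot\frac7{18}>\frac13$,
\[
\|\tilde B_1-B_1\|^2\ge\|\tilde\theta-\theta\|^2\ge\frac k{40}\cdot\frac{r^2}4\ge\frac{cs}{n\epsilon^2}.
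\]
This probability is an average over $\theta$, so the bound holds for some fixed $\theta\in[-b,b]^k$. The two choices of $\epsilon$ give (a) and (b).\qed

\subsection{Proof of Proposition \ref{prop:threshold}.}

(a) Let $n\ge C_3n_*$. Then $n\ge C_3s\log s$ and $\chi\le C_3^{-2}\log s$. As $p\le s^8$, Proposition \ref{prop:upper} applies when $C_3$ is large. Its error bound is at most $C(1+\sqrt\chi)e^{C\chi}$, which is at most $s^{1/4}$ for large $C_3$ and $s$.

(b) Let $n\le c_3n_*$ with $c_3\le1$. Extra observations can be ignored, and $c_3n_*\ge s$ for large $s$, so we may assume $n\ge s$. We have $n\le c_3s^2/\log s\le s^2$ and
\[
\chi_0=\min\{s^2\tau/n^2,\ s^2/n\}\ge c_3^{-1}\log s.
\]
For small $c_3$ this gives $e^{c\chi_0}\ge s\ge\sqrt n$. The claim follows from Proposition \ref{prop:lower}(b).\qed

\end{appendices}

\end{document}
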